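\documentclass[11pt]{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bfseries Lower Bounds for Tuned Martingale Posterior Cox Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Martingale Posterior Cox Process (MPCP) of Rooijakkers and Fong fits an intensity by passing through the observed events with a Frank copula update. Its predictive resampling step is known to converge, but this leaves open how accurate the fit becomes as the number of events $n$ grows. The update resembles a kernel estimator, so one might expect a well-tuned bandwidth to give the usual nonparametric rates. In this paper, we show that it does not. We take the default weights and uniform initial density on $[0,1]^d$, and any true intensity whose first marginal is nonconstant and bounded away from zero and infinity, however smooth. For every $\delta\in(0,1)$, with probability tending to one, a pass in random order has normalized $L^1$ error above $n^{-\delta}$, simultaneously for all copula parameters up to $n^{1-\delta}$. A larger first parameter leaves the posterior too diffuse. Hence no data-dependent tuning makes the posterior contract at a polynomial rate at such an intensity. This remains true if, after tuning, the fit is averaged over $n^{o(1)}$ random orderings. The proof shows that the recursion cannot erase the randomness of its early events.
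\end{abstract}

\section{Introduction}

A basic test for a nonparametric intensity estimator is the rate at which its error falls as events accumulate. For positive intensities of smoothness $\beta$ on $[0,1]^d$, the benchmark is $n^{-\beta/(2\beta+d)}$. Suitably constructed Gaussian Cox processes attain it up to logarithmic factors \citep{kirichenko2015}, but they are costly to fit.

\citet{rooijakkers2026} recently proposed a much cheaper alternative, the \textit{Martingale Posterior Cox Process} (MPCP). It estimates the normalized intensity by a Frank copula recursion, whose parameter $\phi$ acts as an inverse bandwidth. They tune $\phi$ on the data, average the fit over ten random orderings of the events, and prove that predictive resampling converges in $L^1$. The natural next step would be a contraction rate at the true intensity. A negative result for fixed $\phi$ would not settle this, since kernel estimators also need a bandwidth that depends on $n$.

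In this paper, we prove a lower bound that allows for tuning. We keep the default weights and initial density. Of the true intensity we assume only that its first marginal is nonconstant and bounded away from zero and infinity. Under these conditions we make three contributions, each valid for every $\delta\in(0,1)$:
\begin{enumerate}
\item With probability tending to one, a single pass in random order has $L^1$ error above $n^{-\delta}$ for all $\phi$ with first coordinate $\phi_1\le n^{1-\delta}$ at once. The bound therefore applies even to an oracle that sees both the events and the true intensity.
\item If $\phi$ is tuned within this range and the fit is then averaged over $M$ random orderings, the $L^1$ risk is eventually at least $n^{-\delta}/\sqrt M$.
\item With no restriction on the size of $\phi$, and with $M=n^{o(1)}$ orderings drawn after tuning, the posterior does not contract at rate $n^{-\delta}$. We also show that its $L^1$ credible balls fail to cover unless $\phi$ is very large.
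\end{enumerate}

\section{Related Work}

Copula recursions were introduced by \citet{hahn2018} and developed into martingale posteriors by \citet{fong2023}. Both papers give consistency theorems for the Gaussian copula with a fixed correlation. A separate line of work studies convergence when the observations are generated by the predictive rule itself \citep{berti2013,garelli2026}. The theorem of \citet{rooijakkers2026} is of this second kind. Averaging over orderings comes from the literature on Newton's predictive recursion; see \citet{tokdar2009}. We know of no published lower bound for a copula recursion with a tuned bandwidth.

\citet{frazier2026} and \citet{wang2026} show that martingale posteriors for finite-dimensional functionals can be miscalibrated. Closest to our mechanism is the classical fact that stochastic approximation with steps of order $1/i$ loses the root-$n$ rate when its gain is too small \citep{chung1954,fabian1968}. \citet[Proposition 1]{le2026} assumes the corresponding limit law and deduces vanishing coverage for a recursively centered quantile posterior. In that scalar problem the rate is still polynomial, and retuning the gain repairs it. Here every polynomial rate is lost, and retuning $\phi$ does not help.

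Two of our tools have classical sources. The covering argument in Lemma~\ref{lem:backward} adapts the method of \citet{malletparet1976} and \citet{mane1981} for bounding the dimension of invariant sets; we run it backward in time. Lemma~\ref{lem:logistic} uses a test function in the spirit of \citet{ingham1936}.

\section{Background}\label{sec:background}

We first fix the sampling model and then recall the construction of MPCP.

\subsection{Sampling Model}

The events come from a Poisson process on $[0,1]^d$ with intensity $\lambda^*=\gamma^*s^*$, where $\gamma^*>0$ and $s^*$ is a fixed probability density. Given their number $n$, the events listed in random order are i.i.d.\ with density $s^*$. All probabilities below are conditional on $n$, and $n\to\infty$. The bounds are uniform in $\gamma^*$, so the limiting statements also hold for a Poisson count as $\gamma^*\to\infty$.

\begin{assumption}\label{ass}
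The first marginal $f$ of $s^*$ satisfies $a\le f\le 1/a$ on $[0,1]$ for some $a\in(0,1)$, and $\|f-1\|_1>0$.
\end{assumption}

The last condition cannot simply be dropped, because a homogeneous intensity is fitted perfectly by letting $\phi\to0$.

\subsection{The Martingale Posterior Cox Process}

For $\phi>0$, the Frank copula density and its conditional distribution function are
\[
c_\phi(u,v)=\frac{\phi(1-e^{-\phi})e^{-\phi(u+v)}}{\{1-e^{-\phi}-(1-e^{-\phi u})(1-e^{-\phi v})\}^2},\qquad
H_\phi(u,v)=\int_0^u c_\phi(t,v)\,\mathrm dt .
\]
Let $p_0=1$ and $\alpha_i=(2-1/i)/(i+1)$. When $d=1$, the event $X_i$ updates the density $p_{i-1}$ and its distribution function $P_{i-1}$ by
\begin{equation}\label{eq:update}
\begin{aligned}
p_i(x)&=\bigl[1-\alpha_i+\alpha_ic_\phi\{P_{i-1}(x),P_{i-1}(X_i)\}\bigr]\,p_{i-1}(x),\\
P_i(x)&=(1-\alpha_i)P_{i-1}(x)+\alpha_iH_\phi\{P_{i-1}(x),P_{i-1}(X_i)\}.
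\end{aligned}
\end{equation}
When $d>1$, we have $\phi=(\phi_1,\dots,\phi_d)$, and the copula term in the first line becomes
\[
\prod_{j=1}^d c_{\phi_j}\bigl\{P_{i-1}(x^j\mid x^{1:j-1}),\,P_{i-1}(X_i^j\mid X_i^{1:j-1})\bigr\}.
\]
We write $p_n^\phi$ for the result of one pass through the events.

A \emph{tuning rule} $\hat\phi$ is any measurable, possibly randomized, function of the events with values in $(0,\infty)^d$. It may depend on $n$ and $\lambda^*$. Maximizing the prequential likelihood is one example. After tuning, we draw $M=M_n$ independent uniform orderings of the events, and let $\bar p_n$ be the average of the $M$ fits.

Predictive resampling starts from $\bar p_n$ and continues the recursion with $X_i\sim p_{i-1}$ for $i>n$. By \citet{rooijakkers2026}, the densities converge a.s.\ in $L^1$ to a limit $p_\infty$ whenever the starting density is square integrable, as it is here. The MPCP posterior $\Pi_n$ is the law of $\lambda=\gamma p_\infty$, where $\gamma$ is drawn independently from the posterior for the mean count. Under the default prior $\pi(\gamma)\propto1/\gamma$, we have $\gamma\sim\Gamma(n,1)$, and the posterior mean is $n\bar p_n$.

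\section{Lower Bounds}\label{sec:results}

Put $\bar\phi=\phi/(1-e^{-\phi})$, so that $\max(1,\phi)\le\bar\phi\le1+\phi$. \citet{rooijakkers2026} base their convergence theorem on the bound $c_\phi\le\bar\phi$. To treat all bandwidths together we need finer information. Let
\[
\sigma(t)=\frac1{1+e^{-t}},\qquad \xi(u)=\phi u+\log(1-e^{-\phi u})-\log(1-e^{-\phi(1-u)}).
\]
The function $\xi$ is an increasing bijection from $(0,1)$ onto $\mathbb R$.

\begin{proposition}\label{prop:frank}
For $\phi>0$ and $u,v\in(0,1)$, we have $H_\phi(u,v)=\sigma\{\xi(u)-\phi v\}$. Moreover:
\begin{enumerate}
\item[(i)] $\frac14\bar\phi e^{-\phi|u-v|}\le c_\phi(u,v)\le\bar\phi e^{-\phi|u-v|}$, and $|\partial_\phi\log c_\phi|\le3+4/\phi$;
\item[(ii)] $|\partial_vH_\phi|\le c_\phi$ and $|\partial_uc_\phi|,|\partial_vc_\phi|\le\phi c_\phi$, and $c_\phi(\cdot,v)$ is unimodal;
\item[(iii)] $\phi|u-v|\le|\xi(u)-\phi v|+2$;
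\item[(iv)] $\iint c_\phi\,\mathrm d\rho\,\mathrm d\rho\ge1$ for every probability measure $\rho$ on $[0,1]$.
\end{enumerate}
\end{proposition}

The logistic form only rearranges the standard formula for this family \citep{genest1987}. Its value for us is that, in the coordinate $\xi$, the update kernels are exact translates of one function on the whole line. We can then use Fourier analysis without boundary corrections, for every $\phi$.

\subsection{A Single Pass}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $d\ge1$ and $\delta\in(0,1)$,
\[
\Pr\Bigl(\|p_n^\phi-s^*\|_1>n^{-\delta}\ \text{ for all }\phi\in(0,\infty)^d\text{ with }\phi_1\le n^{1-\delta}\Bigr)\longrightarrow1.
\]
The same holds with $p_n^\phi$ and $s^*$ replaced by their first marginals.
\end{theorem}

A heuristic explains why smoothness of $s^*$ is no help. Linearize the recursion at the truth. An error made at step $m$, along an eigenfunction of the copula kernel with eigenvalue $\nu$, is multiplied by about $(m/n)^{2\nu}$ by step $n$. The eigenvalues accumulate at zero for every $\phi$, so some early sampling noise is barely damped. This is not a proof. When $\phi$ grows with $n$, the first $\phi$ or so updates are far from small, and we do not know that the fit ever comes close enough to the truth to be linearized.

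The proof in Appendix~\ref{app:main} works with the nonlinear recursion and has three steps. First, we find a time $m$, exceeding $\bar\phi_1$ by only a small power of $n$, at which the fit has not collapsed. Second, we run the recursion backward from time $n$ with the later events held fixed. The states shortly after time $m$ that lead to an accurate fit fall into at most $n^{A_1\bar\phi_1}$ small classes, for a constant $A_1$. Third, we show that the events just after time $m$ perturb the state in at least $K\bar\phi_1$ distinguishable directions, where $K$ is any constant we choose. For large $K$, the state is very unlikely to land in any of the classes. The resulting probability is small enough for a union bound over $\phi_1$.

\subsection{Averaging over Orderings}

The error in Theorem~\ref{thm:main} comes from early events, so averaging over orderings is the obvious remedy. The next result limits what it can achieve.

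\begin{theorem}\label{thm:perm}
Suppose Assumption~\ref{ass} holds, $\delta\in(0,1)$, and the tuning rule satisfies $\hat\phi_1\le n^{1-\delta}$. For any number $M=M_n$ of orderings drawn after tuning,
\[
E\|\bar p_n-s^*\|_1\ge\frac{n^{-\delta}}{\sqrt M}\qquad\text{for all large }n.
\]
\end{theorem}

The hypothesis on $\hat\phi_1$ is preserved when $\delta$ is decreased. Hence a risk of order $n^{-r}$ requires $M\ge n^{2r-o(1)}$ orderings.

\subsection{Posterior Contraction and Coverage}

It remains to treat $\phi_1>n^{1-\delta}$. In that range the posterior is too diffuse, wherever it is centered.

\begin{proposition}\label{prop:spread}
Let $\bar q_n$ and $q_\infty$ be the first marginals of $\bar p_n$ and $p_\infty$. Put $\omega=n^{-1}\prod_j\bar\phi_j$ and $\omega_1=\bar\phi_1/n$. Under predictive resampling,
\[
E\|p_\infty-\bar p_n\|_1^2\le e^{4\omega}-1,\qquad E\|q_\infty-\bar q_n\|_1^2\le e^{4\omega_1}-1 .
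\]
There is an absolute constant $c_0\in(0,1/2)$ such that, if $\phi_1\ge22$, then for every $g\in L^1[0,1]$,
\[
\Pi_n\bigl(\|q_\infty-g\|_1>c_0\min(1,\omega_1)^{1/2}\bigr)\ge c_0 .
\]
\end{proposition}

Combining the two ranges gives a statement about every tuning rule.

\begin{theorem}\label{thm:post}
Suppose Assumption~\ref{ass} holds, and $M=n^{o(1)}$ orderings are drawn after tuning. Put $\varpi=1$ if $M=1$ for all $n$, and $\varpi=1/3$ otherwise. Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every tuning rule and every prior on $\gamma$ with a proper posterior,
\[
\liminf_{n\to\infty}\ \Pr\Bigl\{\Pi_n\bigl(\|\lambda-\lambda^*\|_1>n^{-\delta}\gamma^*\bigr)\ge c_0\Bigr\}\ge\varpi .
\]
\item[(b)] Suppose the tuned parameters satisfy $\prod_j\bar\phi_j\le n^{1-\delta}$, and $\pi(\gamma)\propto1/\gamma$. Take the smallest $L^1$ credible ball of any fixed level in $(0,1)$ about the posterior mean, and multiply its radius by $n^{\delta/4}$. The enlarged ball contains $\lambda^*$ with probability at most $1-\varpi+o(1)$.
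\end{enumerate}
\end{theorem}

Thus, in the setting of (b), coverage tends to zero for one ordering, and it is asymptotically at most $2/3$ for ten. The coverage experiments of \citet{rooijakkers2026} cannot detect this. They concern the total mass $\gamma$, whose posterior does not involve the copula recursion.

\subsection{Scope}

The bounds are asymptotic, and our constants are far too large for them to say anything at the sample sizes of the original experiments. We do not determine the exact subpolynomial rate. For $\phi_1>n^{1-\delta}$, our bound concerns the untruncated posterior and not its mean. When $M=1$, the tuning rule may also use the ordering, because Theorem~\ref{thm:main} holds for all $\phi$ at once. When $M>1$, we do not cover tuning on the same orderings that are averaged.

\section{Examples}

Both synthetic intensities of \citet{rooijakkers2026} satisfy Assumption~\ref{ass} once their domains are rescaled. The first is $2e^{-x/15}+e^{-(x-25)^2/100}$ on $[0,50]$, which is positive, continuous and nonconstant. The second, on $[0,10]^2$, has first marginal
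\[
1+2\int_0^{10}\cos^5\{\pi(x-x')/20\}\,\mathrm dx'.
\]
This is continuous, is at least $1$, and has derivative $2$ at $x=0$. Both intensities are analytic. Nevertheless, when they are multiplied by a growing exposure, tuned MPCP with $M=10$ has no polynomial contraction rate at either.

For the first intensity, an ordinary boundary-corrected kernel estimator has risk $O(n^{-2/5})$. Within the range of Theorem~\ref{thm:perm}, matching this requires at least $n^{4/5-o(1)}$ orderings, each of which takes quadratic time in the standard implementation.

\section{Conclusion}

Under Assumption~\ref{ass}, the convergence theorem for MPCP cannot be supplemented by a polynomial contraction rate, whichever way $\phi$ is tuned. The obstruction lies in the pass through the observed events. Indeed, the proof of Proposition~\ref{prop:spread} shows that resampling with fixed $\phi$ from any positive bounded pilot density adds only $O(n^{-1/2})$ to the pilot's $L^1$ error. Our bounds leave room for a different initial estimator, for other weights, and for a parameter $\phi$ that changes from step to step. It would also be interesting to know the rate of the average over all $n!$ orderings.

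\appendix
\newpage
{\LARGE\bfseries Appendix}

\section{Preliminaries}\label{app:prelim}

\subsection{Marginals and Weights}

Integrating the multivariate update over $x^d,\dots,x^2$ shows that the first marginal follows \eqref{eq:update} with parameter $\phi_1$, driven by the first coordinates of the events. Marginalization does not increase $L^1$ distance. It therefore suffices to prove Theorem~\ref{thm:main} for $d=1$, with $X_1,\dots,X_n$ i.i.d.\ from $f$. We adopt that setting until the end of Appendix~\ref{app:main}, and drop the subscript from $c_\phi$ and $H_\phi$. For an interval $I$, we write $P_i(I)=\int_Ip_i$ and $F(I)=\int_If$.

The weights satisfy $\alpha_i\le\min\{1/2,2/(i+1)\}$, and $\alpha_i\ge1/i$ for $i\ge2$. Hence, for $1\le i\le j$,
\begin{equation}\label{eq:decay}
\frac{p_j}{p_i}\ge\prod_{l=i+1}^j(1-\alpha_l)\ge\Bigl(\frac ij\Bigr)^2,\qquad p_j\ge\prod_{l=1}^j(1-\alpha_l)\ge\frac1{2j^2}.
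\end{equation}

\subsection{Notation}

Fix $\delta\in(0,1)$ and put
\[
T=\log n,\quad \zeta=\frac\delta4,\quad C_1=\frac{160e^{14}}{a^2},\quad C_2=1400\,C_1,\quad \eta=\frac{\zeta}{C_2+20}.
\]
Until the last step of the proof, $T^{-2}\le\phi\le n^{1-\delta}$. Let $b$ be the power of two with $\bar\phi\le b<2\bar\phi$. Then
\[
2\le b\le2(1+\phi)\le4n^{1-\delta},\qquad \phi/b\ge T^{-2}/4 .
\]
We also put $m_1=\lceil bT^4\rceil$ and $m_2=\lceil bn^\zeta\rceil$.

The letter $C$ denotes positive constants that depend only on $a$. All statements are for $n$ large. The threshold for $n$, and all $O(\cdot)$ and $o(\cdot)$ terms, may depend on $a$, $\delta$ and the integer $K$ of Lemma~\ref{lem:small}. They never depend on $\phi$ or on the sample.

Proposition~\ref{prop:frank}(i) gives $c\le b$ and
\begin{equation}\label{eq:kernel}
\tfrac18\,b\,e^{-b|u-v|}\le c(u,v)\le e\,b\,e^{-b|u-v|/2}.
\end{equation}
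The natural distance at time $i$ is therefore $d_i(x,y)=b|P_i(x)-P_i(y)|$.

Let $\mu_j$ be the sum over $i\le j$ of the variation measures of the functions $\log(p_i/p_{i-1})$ on $[0,1]$. For $i\le j$, the oscillation of $\log p_i$ on an interval $I$ is at most $\mu_j(I)$. By unimodality, the $i$th summand has mass at most $2\log(1+4b/i)$. Summing gives
\begin{equation}\label{eq:var}
\mu_j[0,1]\le
\begin{cases}
2j\log(5eb/j),& j\le b,\\
6b+8b\log(j/b),& j\ge b.
\end{cases}
\end{equation}
We will use this together with $\int_0^1\mu_j[x-r,x+r]\,\mathrm dx\le2r\,\mu_j[0,1]$.

\subsection{Regular Samples}

Call a sample of distinct points in $(0,1)$ \emph{regular} if it has the following properties, none of which depends on $\phi$.
\begin{enumerate}
\item[(R1)] Let $0\le i<j\le n$, and let $I\subseteq[0,1]$ be an interval with $(j-i)|I|\ge T^2$. The number of $X_{i+1},\dots,X_j$ in $I$ is between $\frac a2(j-i)|I|$ and $\frac2a(j-i)|I|$.
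\item[(R2)] For each $i\in\{1,2,4,\dots\}$ with $2i\le n$, the set of $x\in[0,1]$ farther than $T^{1/8}/i$ from all of $X_{i+1},\dots,X_{2i}$ has measure at most $1/T$.
\item[(R3)] For each power of two $b\le4n^{1-\delta}$, at most $b$ of the gaps into which $X_1,\dots,X_{m_2}$ cut $[0,1]$ are shorter than $n^{-3\zeta}/b$.
\end{enumerate}
The sample is regular with probability tending to one. For (R1), apply Chernoff's bound to intervals with endpoints in $n^{-1}\mathbb Z$. The total failure probability is at most $Cn^4e^{-T^2/C}$, and rounding the endpoints changes $|I|$ by a factor $1+o(1)$. In (R2), the expected measure is at most $\exp(-aT^{1/8})$. In (R3), counting close pairs bounds the expected number of short gaps by $Cm_2^2n^{-3\zeta}/b\le Cbn^{-\zeta}$. Markov's inequality and a union bound over $O(T)$ powers of two finish both cases.

\section{Proofs of Theoretical Results}

\subsection{Proof of Proposition~\ref{prop:frank}}

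Integrating $c$ gives
\[
H(u,v)=\frac{e^{-\phi v}(1-e^{-\phi u})}{e^{-\phi v}(1-e^{-\phi u})+e^{-\phi u}-e^{-\phi}},
\]
so the log-odds of $H$ equal $\xi(u)-\phi v$.

For (i), by symmetry take $u\le v$. Then
\[
c(u,v)=\frac{\phi(1-e^{-\phi})e^{-\phi(v-u)}}{G^2},\qquad G=(1-e^{-\phi v})+e^{-\phi(v-u)}(1-e^{-\phi(1-v)}).
\]
Each summand of $G$ is at most $1-e^{-\phi}$, while $e^{-\phi(v-u)}\ge e^{-\phi v}$ gives $G\ge1-e^{-\phi}$. This proves the two-sided bound. Since $0\le\partial_\phi\log(1-e^{-\phi t})\le1/\phi$ for $t>0$, we have $|\partial_\phi\log G|\le1+1/\phi$, and the derivative bound follows.

For (ii), note that $c(u,v)=\xi'(u)\sigma'\{\xi(u)-\phi v\}$ and $\xi'\ge\phi$. Hence $|\partial_vH|=\phi\sigma'\{\xi(u)-\phi v\}\le c$. The other claims hold because $|\sigma''|\le\sigma'$, the function $\sigma'$ is unimodal, and $c$ is symmetric.

Part (iii) is trivial for $\phi\le1$. For $\phi>1$ and $t=\xi(u)-\phi v$, we have $\frac14\phi e^{-|t|}\le\phi\sigma'(t)\le c\le\bar\phi e^{-\phi|u-v|}$, and $4\bar\phi/\phi\le e^2$.

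For (iv), put $g(u)=(1-e^{-\phi u})/\sqrt{1-e^{-\phi}}$. The expansion
\[
c(u,v)=\bar\phi\,e^{-\phi u}e^{-\phi v}\sum_{l\ge0}(l+1)g(u)^lg(v)^l
\]
converges uniformly, so $c$ is positive semidefinite. If $U$ is the uniform law, the uniform marginals of $c$ give $0\le\iint c\,\mathrm d(\rho-U)\,\mathrm d(\rho-U)=\iint c\,\mathrm d\rho\,\mathrm d\rho-1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemmas~\ref{lem:mass}--\ref{lem:balanced} carry out the first step of the outline, Lemma~\ref{lem:backward} the second, and Lemmas~\ref{lem:logistic} and \ref{lem:small} the third. We start by showing that long intervals soon acquire mass and then keep it.

\begin{lemma}\label{lem:mass}
Let $L\ge300/a$. For a regular sample and $4bT^2\,2^{600T/(aL)}\le i\le n$,
\[
d_i(x,y)\ge\frac{b|x-y|}{16L}-1\qquad\text{for all }x,y\in[0,1].
\]
\end{lemma}

\begin{proof}
It suffices to show $P_i(I)\ge1/(16b)$ for every interval $I\subseteq[0,1]$ of length $L/b$. Let $bT^2\le j\le n/2$. If $P_l(I)>1/b$ for some $l\in[j,2j)$, then $P_{2j}(I)\ge1/(4b)$ by \eqref{eq:decay}. Otherwise, by \eqref{eq:kernel}, each step $l\in(j,2j]$ with $X_l\in I$ multiplies the mass of $I$ by at least
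\[
1-\alpha_l+\frac{\alpha_lb}{8e}\ge(1-\alpha_l)\,e^{b/(50j)}.
\]
There are at least $aLj/(2b)$ such steps by (R1). The mass is therefore multiplied by at least $\frac14e^{aL/100}\ge e^{aL/200}$. In both cases,
\[
P_{2j}(I)\ge\min\bigl\{1/(4b),\,e^{aL/200}P_j(I)\bigr\}.
\]
At $j=\lceil bT^2\rceil$ the mass is at least $n^{-3}$ by \eqref{eq:decay}. After $\lceil600T/(aL)\rceil$ doublings, and after every further doubling, it is at least $1/(4b)$. Between doublings it falls by at most a factor of $4$.
\end{proof}

We use this lemma twice. With $L=T$ it applies to all $i\ge m_1$, and \eqref{eq:kernel} gives
\begin{equation}\label{eq:crude}
\sup_y\int c\{P_i(x),P_i(y)\}f(x)\,\mathrm dx\le CT .
\end{equation}
From now on, $L=600/(a\eta)$, and the lemma applies to all $i\ge bn^\eta$. Put $\kappa(z)=b\exp\{-b|z|/(32L)\}$. For a regular sample, $i\ge bn^\eta$ and $i+bT^2\le j\le n$,
\begin{equation}\label{eq:sum}
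c\{P_i(x),P_i(y)\}\le C\kappa(x-y),\qquad \sum_{l=i+1}^j\alpha_l\{1+\kappa(x-X_l)\}\le CL\,\frac{j-i}{i}.
\end{equation}
The first bound holds for every $i\in[bn^\eta,n]$. The second follows by applying (R1) to the $b$ consecutive intervals of length $1/b$.

Next consider two regular samples. We mark the second with a tilde and put $\Delta_i=P_i-\tilde P_i$. The numbers $P_i(x)-P_i(y)$ and $\tilde P_i(x)-\tilde P_i(y)$ have the same sign. Hence $b|u-v|\ge\min\{d_i(x,y),\tilde d_i(x,y)\}$ on the segment from $(P_i(x),P_i(y))$ to $(\tilde P_i(x),\tilde P_i(y))$. For $i\ge bn^\eta$ we thus have $c\le C\kappa(x-y)$ on the whole segment, and Proposition~\ref{prop:frank}(ii) gives
\begin{equation}\label{eq:lip}
\bigl|H\{P_i(x),P_i(y)\}-H\{\tilde P_i(x),\tilde P_i(y)\}\bigr|\le C\kappa(x-y)\{|\Delta_i(x)|+|\Delta_i(y)|\}.
\end{equation}

We now control the first $b$ updates, which may be large. Let $\Lambda_i=-\int f\log p_i$. Jensen's inequality gives $\Lambda_i\ge-\int f\log f\ge\log a$. The bound \eqref{eq:decay} only yields $\Lambda_i\le3T$, and we need $o(T)$.

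\begin{lemma}\label{lem:early}
For a regular sample, $\Lambda_{m_1}\le CT^{7/8}$.
\end{lemma}

\begin{proof}
Let $t=\lceil4\sqrt T\rceil$. If $b\le4^t$, the claim follows from \eqref{eq:decay}. Otherwise consider the $t$ levels $i=b2^{-k}$ with $t<k\le2t$, and put $r_i=T^{1/8}/i$. Call level $i$ \emph{good for $x$} if some $X_l$ with $i<l\le2i$ lies within $r_i$ of $x$, and $\mu_{2i}[x-r_i,x+r_i]\le T^{3/4}$.

By \eqref{eq:var}, the integral of $\mu_{2i}[x-r_i,x+r_i]$ over $x$ is at most $CT^{5/8}$. Together with (R2), this shows that each level is good outside a set of measure $CT^{-1/8}$. By Markov's inequality, at least $t/2$ levels are good for every $x$ outside an exceptional set of measure at most $CT^{-1/8}$.

Take a nonexceptional $x$, and suppose that $p_j(x)\le\exp(-2T^{3/4})$ for all $j\in[b4^{-t},b]$. At a good level, with $l$ as above, $p_{l-1}\le\exp(-T^{3/4})$ between $x$ and $X_l$. Therefore
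\[
d_{l-1}(x,X_l)\le4^t\,T^{1/8}\exp(-T^{3/4})\le1.
\]
Step $l$ then multiplies the density at $x$ by at least $\alpha_lb/(8e)\ge2^t/44$. Every other step $l'$ multiplies it by at least $1-\alpha_{l'}$. Hence
\[
p_b(x)\ge\frac1{2n^2}\Bigl(\frac{2^t}{44}\Bigr)^{t/2}>1,
\]
which is a contradiction. So $p_j(x)>\exp(-2T^{3/4})$ for some $j\in[b4^{-t},b]$, and \eqref{eq:decay} gives $-\log p_{m_1}(x)\le3T^{3/4}$. On the exceptional set, $-\log p_{m_1}\le3T$. Integrating against $f\le1/a$ proves the lemma.
\end{proof}

Let $\mathcal E_i=\iint c\{P_i(x),P_i(y)\}f(x)f(y)\,\mathrm dx\,\mathrm dy$, which is at least $1$ by Proposition~\ref{prop:frank}(iv). Call an integer $m$ \emph{balanced} if
\[
bn^{3\eta}\le m\le bn^{4\eta},\qquad\Lambda_m\le T^{8/9},\qquad\mathcal E_m\le2 .
\]
Whether $m$ is balanced depends only on $X_1,\dots,X_m$.

\begin{lemma}\label{lem:balanced}
The probability that the sample is regular and no $m$ is balanced is at most $2\exp(-bT^2/C)$.
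\end{lemma}

\begin{proof}
Put $Y_i=\int c\{P_{i-1}(x),P_{i-1}(X_i)\}f(x)\,\mathrm dx$, whose mean given the past is $\mathcal E_{i-1}$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $c\le b$,
\[
\Lambda_i-\Lambda_{i-1}\le-\alpha_i(Y_i-1)+\alpha_i^2(bY_i+1).
\]
Consider the martingale $\sum_{m_1<i\le j}\alpha_i(Y_i-\mathcal E_{i-1})$, stopped at the first time $j\ge m_1$ at which \eqref{eq:crude} fails. Its increments are bounded by $CT\alpha_i$, and $\sum_{i>m_1}\alpha_i^2\le4/(bT^4)$. By the maximal Azuma--Hoeffding inequality, it stays in $[-1,1]$ except with probability $2\exp(-bT^2/C)$.

For a regular sample the martingale is never stopped, and $\sum_{i>m_1}\alpha_i^2(bY_i+1)\le1$. Outside the exceptional event, Lemma~\ref{lem:early} therefore gives
\[
\Lambda_j+\sum_{m_1<i\le j}\alpha_i(\mathcal E_{i-1}-1)\le CT^{7/8}\qquad(m_1\le j\le n).
\]
The summands are nonnegative, so $\Lambda_j\le T^{8/9}$ throughout. If $\mathcal E_m>2$ for all $m\in[bn^{3\eta},bn^{4\eta}]$, then the sum at $j=n$ is at least $\eta T/2$. This contradicts $\Lambda_n\ge\log a$.
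\end{proof}

For the second step, fix an integer $m\in[bn^{3\eta},bn^{4\eta}]$ and put $m'=m+\lceil bn^{2\eta}\rceil$. We call $(m,m']$ the \emph{window}. The grid
\[
\Gamma=\{0,1\}\cup\{X_l:m'<l\le m_2\}
\]
cuts $[0,1]$ into \emph{cells}. Since $m'\le m_2/2$, (R1) shows that every cell $J$ of a regular sample satisfies
\begin{equation}\label{eq:cell}
|J|\le2T^2/m_2\le2T^2n^{-\zeta}/b .
\end{equation}

\begin{lemma}\label{lem:backward}
Fix the values of all events outside the window. Let $\mathcal S$ be the set of regular samples that have these values and satisfy $\|p_n-f\|_1\le2n^{-\delta}$. There is a constant $A_1=A_1(a,\delta)$ such that $\mathcal S$ splits into at most $n^{A_1b}$ classes, and any two samples in one class satisfy
\[
b\max_{x\in\Gamma}|\Delta_{m'}(x)|\le n^{-7\eta}.
\]
\end{lemma}

\begin{proof}
All samples in $\mathcal S$ have the same grid. For two of them, define a strong and a weak distance by
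\[
S_l=\max_{J}\Bigl|\log\frac{P_l(J)}{\tilde P_l(J)}\Bigr|,\qquad W_l=b\max_{x\in\Gamma}|\Delta_l(x)|,
\]
where $J$ ranges over the cells. Put $r_0=n^{-8\eta}$ and $\epsilon=n^{-\zeta/2}$, so that $\epsilon\le n^{-10\eta}$.

\emph{The final time.} Call a cell \emph{bad} for a sample if $|P_n(J)-F(J)|>r_0F(J)/4$. Each bad cell of length at least $n^{-3\zeta}/b$ contributes at least $ar_0n^{-3\zeta}/(4b)$ to $\|p_n-f\|_1$. There are thus at most $8bn^{8\eta-\zeta}/a\le b$ such cells. Each shorter cell contains a short gap from (R3), so there are at most $b$ of those.

Classify the samples by their set of bad cells and, for each bad cell, by the integer part of $r_0^{-1}\log\{P_n(J)/|J|\}$. Since $1/(2n^2)\le p_n\le b^n$, this integer takes at most $n^3$ values. There are at most $n$ cells, so we obtain at most $(n^4+1)^{2b}\le n^{9b}$ classes. Within each class, $S_n\le r_0$.

\emph{One block of steps.} Let $\tau=1/(C_3L)$, where $C_3=C_3(a)$ is large. Split $(m',n]$ into $B\le CT/\tau$ blocks $(i,j]$ with $\tau i/3\le j-i\le\tau i$. We claim that, on each block, any two samples in $\mathcal S$ satisfy
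\begin{equation}\label{eq:block}
W^*:=\max_{i\le l\le j}W_l\le2(W_j+\epsilon),\qquad S_i\le S_j+W_j+2\epsilon .
\end{equation}

The sum in \eqref{eq:sum} over the block is at most $CL\tau$. For large $C_3$ it follows that $1/2\le p_l/p_i\le2$ for $i\le l\le j$, and likewise for $\tilde p$.

To compare the two recursions on the grid, we move each event to a grid point $y_l$. If $l\le m_2$, put $y_l=X_l$ and $R_l=0$. If $l>m_2$, let $J_l$ be the cell containing $X_l$, let $y_l$ be its left endpoint, and put
\[
R_l(x)=\int_{J_l}b\,e^{-d_i(x,z)/4}p_i(z)\,\mathrm dz+\int_{J_l}b\,e^{-\tilde d_i(x,z)/4}\tilde p_i(z)\,\mathrm dz .
\]
Each of these integrands has integral at most $8$ over $[0,1]$. By (R1) and \eqref{eq:cell}, the weights $\alpha_l$ of the steps $l>m_2$ in the block whose events fall in any one cell sum to at most $CT^2/m_2$. Therefore, for every $x$ and every cell $J$,
\begin{equation}\label{eq:round}
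b\sum_{l=i+1}^j\alpha_l\bigl[R_l(x)+\mathbf 1\{l>m_2,\ J_l=J\}\bigr]\le CT^2n^{-\zeta}=o(\epsilon).
\end{equation}

Let $x\in\Gamma$. Since $|\partial_vH|\le c$, replacing $X_l$ by $y_l$ changes the $H$ term of either recursion by at most $CR_l(x)$. Here we used \eqref{eq:kernel}, $p_{l-1}\le2p_i$ and $d_{l-1}\ge d_i/2$. Also $\kappa(x-y_l)\le C\kappa(x-X_l)$ by \eqref{eq:cell}. Thus \eqref{eq:lip} gives
\begin{equation}\label{eq:weakstep}
b|\Delta_l(x)-\Delta_{l-1}(x)|\le C\alpha_l\bigl[\{1+\kappa(x-X_l)\}W_{l-1}+bR_l(x)\bigr].
\end{equation}

Now let $J=[x_0,x_1]$ be a cell, and put $u_t=(1-t)P_{l-1}(x_0)+tP_{l-1}(x_1)$. Then
\[
\frac{P_l(J)}{P_{l-1}(J)}=1-\alpha_l+\alpha_l\int_0^1c\{u_t,P_{l-1}(X_l)\}\,\mathrm dt\ge\frac12 .
\]
For $l>m_2$, replacing $X_l$ by $y_l$ changes the integrand by at most $b\int_{J_l}c\{u_t,P_{l-1}(z)\}p_{l-1}(z)\,\mathrm dz$, because $|\partial_vc|\le bc$. This is at most $b$ if $J_l=J$. Otherwise one endpoint of $J$ lies between $J$ and $J_l$, and it is at most $Cb\{R_l(x_0)+R_l(x_1)\}$.

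The grid point $y_l$ is not in the interior of $J$. Hence $u_t-P_{l-1}(y_l)$ has the same sign for both samples, and the segment argument behind \eqref{eq:lip} applies. With $|\partial_uc|,|\partial_vc|\le bc$, it shows that the two integrands differ by at most $C\kappa(x_0-X_l)W_{l-1}$ after the replacement. So step $l$ changes $\log\{P(J)/\tilde P(J)\}$ by at most
\begin{equation}\label{eq:strongstep}
C\alpha_l\bigl[\kappa(x_0-X_l)W_{l-1}+bR_l(x_0)+bR_l(x_1)+b\,\mathbf 1\{l>m_2,\ J_l=J\}\bigr].
\end{equation}

Sum \eqref{eq:weakstep} and \eqref{eq:strongstep} over the block, using \eqref{eq:sum} and \eqref{eq:round}. This gives
\[
W^*\le W_j+CL\tau W^*+\epsilon,\qquad S_i\le S_j+CL\tau W^*+\epsilon .
\]
Choosing $C_3$ so that $CL\tau\le1/2$ proves \eqref{eq:block}.

\emph{Refining the classes.} Fix an integer $D\ge3$. Suppose a class has $S_j\le r$ for all pairs, where $r_0\le r\le1$, and pick a reference member $P^\circ$. For each member, the map $P^\circ_j(x)\mapsto P_j(x)-P_j^\circ(x)$, $x\in\Gamma$, extends by linear interpolation to a $2r$-Lipschitz function $g$ on $[0,1]$ with $g(0)=0$.

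We count these functions as in \citet{kolmogorov1959}. Put $h=1/(4Db)$ and record $\lfloor g(kh)/(2rh)\rfloor$ for $k=0,\dots,4Db$. Successive records differ by at most $1$, so there are at most $3^{4Db}$ patterns. Two functions with the same pattern differ by at most $4rh$ everywhere. Splitting the class by pattern thus gives $W_j\le r/D$. Since $2\epsilon\le r/D$, \eqref{eq:block} yields
\[
S_i\le(1+2/D)\,r,\qquad W_i\le r
\]
within each new class.

Apply this to the blocks in reverse order, starting from $r=r_0$. Choose $D=D(a,\delta)$ so that $2B/D\le\eta T$. Then $r$ never exceeds $r_0e^{2B/D}\le n^{-7\eta}$, and so $W_{m'}\le n^{-7\eta}$ in each final class. The number of classes is at most $n^{9b}\,3^{4DbB}\le n^{A_1b}$.
\end{proof}

For the third step, we need the coefficients of a sum of logistic kernels to be recoverable from the sum. The bound must not depend on the total number of kernels.

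\begin{lemma}\label{lem:logistic}
Let $\theta_q$ be finitely many real numbers at mutual distance at least $h\in(0,1]$, with at most $k$ of them in any closed unit interval. If $\Phi(t)=\sum_qw_q\sigma'(t-\theta_q)$, then
\[
\max_q|w_q|\le(e/h)^{70k}\,\max_q\sup_{|t-\theta_q|\le4}|\Phi(t)| .
\]
\end{lemma}

\begin{proof}
After translating and scaling, we may assume that $\theta_0=0$ and $w_0=\max_q|w_q|=1$. Put $B=2k\log(e/h)\ge2k$ and
\[
\psi(z)=e^{-3Bz^2}\prod_{0<|\theta_q|\le1}\Bigl(1-\frac z{\theta_q}\Bigr),\qquad \chi(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(t+\mathrm iy)\,\mathrm dy .
\]
The product has at most $2k$ factors, so its modulus is at most $\{(1+|z|)/h\}^{2k}\le e^{B\max(1,|z|)}$. Thus $|\psi(\theta)|\le e^{-2B|\theta|}$ for real $|\theta|>1$, and
\[
\sum_qw_q\psi(\theta_q)\ge1-2k\sum_{j\ge1}e^{-2Bj}\ge0.95 .
\]

The Fourier transform of $\sigma'$ is $\pi\nu/\sinh(\pi\nu)$. By shifting contours, that of $\chi$ is $\hat\psi(\nu)\sinh(\pi\nu)/(\pi\nu)$. Hence $\psi=\chi*\sigma'$, and the last sum equals $\int\chi\Phi$.

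We have $|\chi(t)|\le\exp\{B(3\pi^2+\pi+|t|-3t^2)\}$. This is at most $e^{33B}$ for all $t$, and at most $e^{-2B|t|}$ for $|t|\ge4$. Since $\sigma'(t)\le e^{-|t|}$, we also have $\|\Phi\|_\infty\le4k\le2B$. Therefore
\[
0.95\le8e^{33B}\sup_{|t|\le4}|\Phi(t)|+2e^{-8B}.
\]
As $B\ge2$, the supremum is at least $e^{-35B}=(e/h)^{-70k}$.
\end{proof}

\begin{lemma}\label{lem:small}
Fix an integer $K\ge1$. For $n$ large and every $m$,
\[
\Pr\bigl(\text{the sample is regular},\ m\text{ is balanced},\ \|p_n-f\|_1\le2n^{-\delta}\bigr)\le n^{(A_1-\eta K)b}.
\]
\end{lemma}

\begin{proof}
Condition on values of $X_1,\dots,X_m$ for which $m$ is balanced.

\emph{Choosing locations.} Put $r=1/(bT^2)$. Consider the points $x\in(0,1-r)$ such that
\begin{enumerate}
\item[(a)] $\int c\{P_m(x),P_m(y)\}f(y)\,\mathrm dy\le20/a$;
\item[(b)] $\exp(-T^{9/10})\le p_m(x)\le10$;
\item[(c)] $\mu_m[x-2C_1/b,\,x+2C_1/b]\le C_2\eta T$;
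\item[(d)] $\mu_m[x-r,x+r]\le1$.
\end{enumerate}
We bound the measure on which each condition fails by Markov's inequality. For (a) it is at most $1/10$, since $\mathcal E_m\le2$ and $f\ge a$. For (b) it is at most $1/10+o(1)$, since $\int p_m=1$ and $\int f\max(-\log p_m,0)\le T^{8/9}+1/a$. By \eqref{eq:var}, $\mu_m[0,1]\le35b\eta T$, so it is at most $1/10$ for (c) and $o(1)$ for (d).

The points satisfying (a)--(d) therefore have measure at least $1/2$. A maximal $1/(4Kb)$-separated subset of them has at least $Kb$ elements. Choose $Kb$ of these, call them $x_q$, and put
\[
I_q=[x_q,\,x_q+n^{-\eta}/b],\qquad\theta_q=\phi P_m(x_q).
\]
The intervals $[x_q,x_q+r]$ are disjoint and contain the $I_q$. On them, (b) and (d) give
\begin{equation}\label{eq:dens}
\exp(-T^{9/10}-1)\le p_m\le10e .
\end{equation}
Since $\phi r\ge T^{-4}/4$, the $\theta_q$ are at mutual distance at least $h=\exp(-2T^{9/10})$.

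By (a) and \eqref{eq:kernel}, the interval $\{y:d_m(x_q,y)\le14\}$ has length at most $C_1/b$. As $b\le2(1+\phi)$, we obtain
\begin{equation}\label{eq:near}
\phi|P_m(y)-P_m(x_q)|\le6\quad\Longrightarrow\quad|y-x_q|\le C_1/b .
\end{equation}
In particular, any closed unit interval contains at most $k=\lceil4KC_1\rceil+1$ of the $\theta_q$. The constant $(e/h)^{70k}$ in Lemma~\ref{lem:logistic} is then $n^{o(1)}$.

\emph{Conditioning.} By (R1), a regular sample has an event of the window in every $I_q$. Condition on which $I_q$, if any, contains each event of the window. We may assume that every $I_q$ contains one. Let $l_q$ be the first index in the window with $X_{l_q}\in I_q$, and condition also on all events other than the $z_q=X_{l_q}$. The $z_q$ are now independent, and $z_q$ has a density on $I_q$ bounded by $a^{-2}bn^\eta$.

By Lemma~\ref{lem:backward}, the vectors $(z_q)$ for which the event in the statement occurs fall into at most $n^{A_1b}$ classes. It suffices to show that any two vectors in one class satisfy
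\begin{equation}\label{eq:goal}
b\max_q|z_q-\tilde z_q|\le n^{-3\eta+o(1)} .
\end{equation}
Indeed, each class then lies in a box of conditional probability at most $n^{-\eta Kb}$.

\emph{Linearizing across the window.} The two samples are regular, and $P_m=\tilde P_m$. The sum in \eqref{eq:sum} over the window is $O(n^{-\eta})$ for both. In particular, $p_l/p_m$ and $\tilde p_l/p_m$ are $1+O(n^{-\eta})$, uniformly on $[0,1]$ and over the window. By \eqref{eq:lip}, for $x\in(0,1)$,
\begin{equation}\label{eq:window}
\begin{aligned}
\Delta_l(x)-\Delta_{l-1}(x)={}&\alpha_l\bigl[H\{P_{l-1}(x),P_{l-1}(X_l)\}-H\{P_{l-1}(x),P_{l-1}(\tilde X_l)\}\bigr]\\
&+O\bigl(\alpha_l\{1+\kappa(x-\tilde X_l)\}\|\Delta_{l-1}\|_\infty\bigr).
\end{aligned}
\end{equation}
The first term vanishes unless $l=l_q$ for some $q$. In that case the logistic form of $H$ shows that it equals
\[
-\alpha_l\phi\int_{\tilde z_q}^{z_q}\sigma'\{\Theta(z)\}\,p_{l-1}(z)\,\mathrm dz,\qquad\Theta(z)=\xi\{P_{l-1}(x)\}-\phi P_{l-1}(z).
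\]

We compare $\Theta(z)$ with $\Theta_q=\xi\{P_m(x)\}-\theta_q$. Write
\[
\Theta(z)=\phi\{P_{l-1}(x)-P_{l-1}(z)\}+\log\bigl(1-e^{-\phi P_{l-1}(x)}\bigr)-\log\bigl(1-e^{-\phi\{1-P_{l-1}(x)\}}\bigr).
\]
Each of the three interval masses here is $1+O(n^{-\eta})$ times its value at time $m$. The map $t\mapsto\log(1-e^{-e^t})$ is $1$-Lipschitz. Also $|\phi P_m(z)-\theta_q|=O(n^{-\eta})$ for $z\in I_q$, by \eqref{eq:dens}. With Proposition~\ref{prop:frank}(iii), these facts give
\[
|\Theta(z)-\Theta_q|=O\{n^{-\eta}(1+|\Theta_q|)\}.
\]
Since $|\sigma''(t)|\le\sigma'(t)\le e^{-|t|}$, the first term of \eqref{eq:window} at $l=l_q$ is
\[
w_q\bigl\{\sigma'(\Theta_q)+O(n^{-\eta}e^{-|\Theta_q|/2})\bigr\},\qquad w_q=-\alpha_{l_q}\phi\int_{\tilde z_q}^{z_q}p_m(z)\,\mathrm dz .
\]
Let $w=\max_q|w_q|$, and note that $\sum_qe^{-|\Theta_q|/2}=O(1)$. Summing \eqref{eq:window} first gives $\max_l\|\Delta_l\|_\infty=O(w)$, after absorbing the second term. Summing again gives
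\begin{equation}\label{eq:linear}
\Delta_{m'}(x)=\Phi\bigl(\xi\{P_m(x)\}\bigr)+O(n^{-\eta}w),\qquad\Phi(t)=\sum_qw_q\sigma'(t-\theta_q).
\end{equation}

\emph{Recovering the events.} Let $|t-\theta_q|\le4$, and write $t=\xi\{P_m(x)\}$. Proposition~\ref{prop:frank}(iii) and \eqref{eq:near} give $|x-x_q|\le C_1/b$. By \eqref{eq:cell}, the cell $J$ containing $x$ lies within $2C_1/b$ of $x_q$. Conditions (b) and (c) then give $p_m\le10n^{C_2\eta}$ on $J$. Comparing $x$ with an endpoint of $J$, and using Lemma~\ref{lem:backward},
\[
b|\Delta_{m'}(x)|\le n^{-7\eta}+b\max\{P_{m'}(J),\tilde P_{m'}(J)\}\le n^{-7\eta}+40T^2n^{C_2\eta-\zeta}\le2n^{-7\eta}.
\]
Lemma~\ref{lem:logistic} and \eqref{eq:linear} now give $w\le n^{o(1)}(n^{-7\eta}/b+n^{-\eta}w)$. Hence $bw\le n^{-7\eta+o(1)}$.

On the other hand, $\alpha_{l_q}\ge1/(2bn^{4\eta})$ and $\phi/b\ge T^{-2}/4$. With \eqref{eq:dens}, this gives $|w_q|\ge n^{-4\eta-o(1)}|z_q-\tilde z_q|$. The two bounds prove \eqref{eq:goal}.
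\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. The constant $A_1$ does not depend on $K$, so we may choose $K$ with $\eta K\ge A_1+10$. Sum the bound of Lemma~\ref{lem:small} over $m\le n$ and add that of Lemma~\ref{lem:balanced}. Since $b\ge2$, for every $\phi\in[T^{-2},n^{1-\delta}]$ we get
\begin{equation}\label{eq:fixed}
\Pr\bigl(\text{the sample is regular},\ \|p_n^\phi-f\|_1\le2n^{-\delta}\bigr)\le n^{-9b}.
\end{equation}

The values of $\phi$ in this range that share a given $b$ form an interval of length at most $b$. On it, Proposition~\ref{prop:frank}(i) gives $|\partial_\phi\log c|\le7T^2$, and hence $|\partial_\phi H|\le7T^2$. Differentiating \eqref{eq:update},
\[
\|\partial_\phi P_i\|_\infty\le(1+2\alpha_ib)\|\partial_\phi P_{i-1}\|_\infty+7T^2,\qquad
\|\partial_\phi\log p_n\|_\infty\le\sum_{i\le n}\bigl(2b\|\partial_\phi P_{i-1}\|_\infty+7T^2\bigr).
\]
As $\prod_{i\le n}(1+2\alpha_ib)\le n^{4b}$, it follows that $\|\partial_\phi p_n\|_1\le n^{4b+4}\le n^{6b}$ for every sample.

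Take a net of mesh $n^{-7b}$ in the interval, with at most $n^{8b}$ points. If some $\phi$ in the interval has error at most $n^{-\delta}$, then some point of the net has error at most $2n^{-\delta}$. By \eqref{eq:fixed}, the probability that the sample is regular and this happens for some $b$ is at most $\sum_{b\ge2}n^{-b}\to0$.

Finally, let $\phi<T^{-2}$. Since $|\partial_u\log c|\le\phi$ and $\int c\,\mathrm du=1$, we have $e^{-\phi}\le c\le e^{\phi}$. Thus $\|\log p_n^\phi\|_\infty\le C\phi\sum_{i\le n}\alpha_i\le C/T$. It follows that $\|p_n^\phi-f\|_1\to\|1-f\|_1>0$, uniformly over such $\phi$ and all samples. \qed

\subsection{Proof of Theorem~\ref{thm:perm}}

We return to general $d$. Let $\mathcal D$ be the $\sigma$-field generated by the events and $\hat\phi$. Let $Y_j$ be the first marginal of the $j$th fit minus $f$, so that $\bar q_n-f=M^{-1}\sum_jY_j$. Given $\mathcal D$, the $Y_j$ are i.i.d.\ in $L^1[0,1]$.

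Fix $\delta'\in(0,\delta]$. A randomly reordered i.i.d.\ sample is again i.i.d., and Theorem~\ref{thm:main} holds simultaneously in $\phi$. Therefore
\begin{equation}\label{eq:pi}
\pi_n:=\Pr\bigl(\|Y_1\|_1\le n^{-\delta'}\mid\mathcal D\bigr)\,\mathbf 1\{\hat\phi_1\le n^{1-\delta}\}\quad\text{satisfies}\quad E\pi_n\to0 .
\end{equation}

Let $V_1,\dots,V_M$ be i.i.d.\ integrable real variables with sum $S$, and let the $\tilde V_j$ be independent copies. The differences $V_j-\tilde V_j$ are symmetric. The inequalities of Khintchine, Cauchy--Schwarz and Jensen give
\[
2E|S|\ge E\Bigl|\sum_j(V_j-\tilde V_j)\Bigr|\ge\frac1{\sqrt2}E\Bigl\{\sum_j(V_j-\tilde V_j)^2\Bigr\}^{1/2}\ge\sqrt{\frac M2}\,E|V_1-EV_1| .
\]
Also $E|S|\ge M|EV_1|$. Together these give $\sqrt M\,E|V_1|\le4E|S|$. Apply this given $\mathcal D$ to $V_j=Y_j(x)$, and integrate over $x$. We obtain
\[
E\|\bar p_n-s^*\|_1\ge E\|\bar q_n-f\|_1\ge\frac{E\|Y_1\|_1}{4\sqrt M}\ge\frac{(1-E\pi_n)\,n^{-\delta'}}{4\sqrt M}.
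\]
Taking $\delta'=\delta/2$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:spread}}

In this proof, $C$ denotes absolute constants. The upper bounds are the second-moment calculation of \citet{rooijakkers2026}, with the constants tracked. Under predictive resampling, the second arguments of the copulas are independent uniform variables. For fixed $x$, the ratio $Z_i=p_i(x)/\bar p_n(x)$ is therefore a martingale for $i\ge n$, with $Z_n=1$ and
\[
EZ_i^2\le\Bigl(1+\alpha_i^2\prod_j\bar\phi_j\Bigr)EZ_{i-1}^2 .
\]
Since $\sum_{i>n}\alpha_i^2\le4/n$, its limit $Z$ satisfies $EZ=1$ and $E(Z-1)^2\le e^{4\omega}-1$. The first bound follows from $\|p_\infty-\bar p_n\|_1^2\le\int\bar p_n(Z-1)^2$. The second is the same argument for the first marginal.

For the lower bound, let $Z_i$ and $Z$ refer to the first marginal, and put $\omega_0=\min(1,\omega_1)$. Write $Z_i=Z_{i-1}(1+U_i)$, where $U_i=\alpha_i\{c_{\phi_1}(u_{i-1},V_i)-1\}$. Here $u_{i-1}$ is determined by the past and $V_i$ is uniform.

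Let $n<i\le2n$. With conditional probability at least $1/\bar\phi_1$, we have $|V_i-u_{i-1}|\le1/\bar\phi_1$. On that event the copula is at least $\bar\phi_1/11$, so $U_i\ge\omega_1/44$ because $\bar\phi_1\ge22$. As $U_i$ has conditional mean zero,
\[
E\bigl[\sqrt{1+U_i}\mid\text{past}\bigr]=1-\tfrac12E\bigl[(\sqrt{1+U_i}-1)^2\mid\text{past}\bigr]\le1-\frac{\min(\omega_1,\omega_1^2)}{C\bar\phi_1}=1-\frac{\omega_0}{Cn}.
\]
For $i>2n$ the left side is at most $1$. By Fatou's lemma, $E\sqrt Z\le e^{-\omega_0/C}$. Hence
\begin{equation}\label{eq:hell}
E\min\{|Z-1|,(Z-1)^2\}\ge E(\sqrt Z-1)^2=2-2E\sqrt Z\ge\omega_0/C .
\end{equation}

We claim that $E|Z-1|\ge\sqrt{\omega_0}/C$. For $\omega_1\ge1$ this is \eqref{eq:hell}. For $\omega_1<1$, we have $|U_i|\le2\omega_1$ and $E[U_i^2\mid\text{past}]\le\alpha_i^2\bar\phi_1$. Thus $EZ_i^4\le(1+C\alpha_i^2\bar\phi_1)EZ_{i-1}^4$, and $\sup_iEZ_i^4\le C$. Rosenthal's inequality \citep[Theorem 2.12]{hall1980} states that martingale differences $D_i$ satisfy
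\[
E\Bigl(\sum D_i\Bigr)^4\le C\,E\Bigl(\sum E[D_i^2\mid\text{past}]\Bigr)^2+C\sum ED_i^4 .
\]
With $D_i=Z_{i-1}U_i$, it gives $E(Z-1)^4\le C\omega_1^2$. The claim now follows from \eqref{eq:hell} and H\"older's inequality, in the form $E(Z-1)^2\le(E|Z-1|)^{2/3}\{E(Z-1)^4\}^{1/3}$.

Let $R$ be the $L^1$ distance between two independent draws of $q_\infty$. Jensen's inequality gives $ER\ge E\|q_\infty-\bar q_n\|_1\ge\sqrt{\omega_0}/C$. The upper bound already proved, together with $R\le2$, gives $ER^2\le C\omega_0$. By the Paley--Zygmund inequality, $\Pr(R>2c_0\sqrt{\omega_0})\ge2c_0$ for some absolute $c_0\in(0,1/2)$. On this event, at least one of the two draws is farther than $c_0\sqrt{\omega_0}$ from $g$. A union bound finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:post}}

For any probability density $s$ and $\gamma>0$, integration gives $\|\gamma s-\lambda^*\|_1\ge|\gamma-\gamma^*|$. The triangle inequality then gives
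\begin{equation}\label{eq:norm}
\|\gamma s-\lambda^*\|_1\ge\tfrac12\max(\gamma,\gamma^*)\,\|s-s^*\|_1 .
\end{equation}

We also use the inequality of \citet{montgomery1993}. For i.i.d.\ random vectors $Y_j$ in a Banach space, $M\ge1$ and $t>0$, it states that
\[
\Pr(\|Y_1\|>t)\le3\Pr\bigl(\|Y_1+\dots+Y_M\|>t/10\bigr).
\]
Apply it given $\mathcal D$, and use \eqref{eq:pi} with $\delta'=\delta/8$. Since $M=n^{o(1)}$, we have $n^{-\delta/8}/(10M)\ge n^{-\delta/6}$ for large $n$. Thus, on $\{\hat\phi_1\le n^{1-\delta}\}$,
\begin{equation}\label{eq:far}
\Pr\bigl(\|\bar q_n-f\|_1>n^{-\delta/6}\mid\mathcal D\bigr)\ge\varpi(1-\pi_n).
\end{equation}
When $M=1$, this follows directly from \eqref{eq:pi}.

For (a), by \eqref{eq:norm} it suffices to show that $\Pi_n(\|q_\infty-f\|_1>2n^{-\delta})\ge c_0$ with probability at least $\varpi-o(1)$. If $\hat\phi_1>n^{1-\delta}$, then $\omega_1>n^{-\delta}$, and Proposition~\ref{prop:spread} gives the inequality for all large $n$ and every sample. If $\hat\phi_1\le n^{1-\delta}$, the same proposition bounds the posterior mean of $\|q_\infty-\bar q_n\|_1^2$ by $O(n^{-\delta})$. Markov's inequality then gives the required bound on the event in \eqref{eq:far}. In both cases the conditional probability given $\mathcal D$ is at least $\varpi(1-\pi_n)$, and (a) follows.

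For (b), the hypothesis gives $\omega\le n^{-\delta}$ and $\hat\phi_1\le n^{1-\delta}$. By Proposition~\ref{prop:spread}, the posterior mean of $\|\lambda-n\bar p_n\|_1$ is at most $\sqrt n+n(e^{4\omega}-1)^{1/2}=O(n^{1-\delta/2})$. By Markov's inequality, the enlarged ball has radius $O(n^{1-\delta/4})$. On the event in \eqref{eq:far}, \eqref{eq:norm} gives $\|n\bar p_n-\lambda^*\|_1\ge\frac12n^{1-\delta/6}$, so the ball misses $\lambda^*$. That event has probability at least $\varpi-o(1)$. \qed

\end{document}
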